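# On Sharpest Tail Bounds and the Support of a Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ independent real random variables, each subject to a tail bound, and a closed set $V\subset\mathbb R^n$. For absolute tail bounds, and for two-sided tail bounds equal to $1$ at the origin, Harrison showed that the largest possible probability of $V$ is attained by a shift operator. Such an operator pushes each variable outwards along a grid as far as its bound permits. We give a short proof of both theorems. The grid need not be constructed: it is the support of any maximizer, with the origin added and, in the absolute case, with signs adjusted. One lemma, which says that a maximizer gains nothing by moving mass inwards, handles both types of bound. We also give a short proof of Harrison's reduction for dependent variables with absolute tail bounds.

## 1. Introduction

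### 1.1. Preliminaries

We use Fubini's theorem, Fatou's lemma and the elementary facts below, for which see [1].

The interval $(0,1)$ carries Lebesgue measure. As in [2], a random variable (r.v.) is *neat* if it is a nondecreasing function on $(0,1)$. Every real r.v. has a neat copy, that is, a neat r.v. with the same law, namely its quantile function.

Until Section 4, a tuple $X=(X_1,\dots,X_n)$ of Borel functions on $(0,1)$ stands for the vector $(X_1(s_1),\dots,X_n(s_n))$ on $(0,1)^n$. Its components are independent, and every vector with independent components has the law of a tuple of neat r.v.'s.

The support of a real r.v. $Z$ is the complement of the union of all open $U$ with $P(Z\in U)=0$. It is closed and contains $Z$ almost surely. For $A\subset\mathbb R$ we write $|A|=\{|t|:t\in A\}=(A\cup -A)\cap[0,\infty)$, which is closed if $A$ is.

If random vectors $Y^m$ converge to $Y$ a.e. and $C$ is closed, then $\limsup_m 1_C(Y^m)\le 1_C(Y)$ a.e. Fatou's lemma therefore gives
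$$
\limsup_m P(Y^m\in C)\le P(Y\in C). \tag{1}
$$

### 1.2. Tail bounds and shift operators

Let $\mathcal B$ be the set of nonincreasing, left continuous $f:[0,\infty)\to[0,1]$ with $f(0)=1$ and $f(t)\to0$ as $t\to\infty$. We consider two types of bound, with $f_k,f_k^\pm\in\mathcal B$.

1. *Absolute tail bounds:* $P(|X_k|\ge t)\le f_k(t)$ for all $t\ge0$.
2. *2 tail bounds:* $P(X_k\ge t)\le f_k^+(t)$ and $P(-X_k\ge t)\le f_k^-(t)$ for all $t\ge0$.

In the second case $f_k$ denotes the pair $(f_k^-,f_k^+)$. Our $f_k^-(t)$ is written $f_k^-(-t)$ in [2].

Fix bounds of one type and a closed set $V\subset\mathbb R^n$. Call a tuple *admissible* if it obeys the bounds, and put
$$
M=\sup\{P(X\in V): X\text{ admissible}\}.
$$
Restricting to neat tuples, as [2] does, leaves $M$ unchanged. A *maximizer* is an admissible tuple with $P(X\in V)=M$. If $g$ is continuous and $V=\{g\ge t\}$, then $M$ is the sharpest bound on $P(g(X)\ge t)$.

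For $f\in\mathcal B$ and $s\in(0,1)$, the set $\{t\ge 0:f(t)\ge1-s\}$ is a compact interval. Write it as $[0,q_f(s)]$. The function $q_f$ is nondecreasing.

**Definition 1 (2 shift operator).** For $f=(f^-,f^+)$, a closed set $G\subset\mathbb R$ containing $0$, and $c\in[0,1]$, let
$$
\mathscr S_2(f,G,c)(s)=
\begin{cases}
\min\big(G\cap[-q_{f^-}(1-s),0]\big), & s<c,\\
\max\big(G\cap[0,q_{f^+}(s)]\big), & s\ge c.
\end{cases}
$$

**Definition 2 (absolute shift operator).** For $f\in\mathcal B$ and a Borel set $G\subset\mathbb R$ containing $0$ with $|G|$ closed, put $\rho(s)=\max\big(|G|\cap[0,q_f(s)]\big)$ and let
$$
\mathscr S(f,G)(s)=
\begin{cases}
\rho(s), & \rho(s)\in G,\\
-\rho(s), & \text{otherwise.}
\end{cases}
$$

Both operators produce Borel functions with values in $G$. For a grid $G=G^1\times\dots\times G^n$ and $c\in[0,1]^n$ they act componentwise and return a tuple.

The main results of [2], Theorems 4.5.1 and 4.6.2, state that for closed $V$ and the respective type of bound,
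$$
M=P(\mathscr S_2(f,G,c)\in V)\ \text{ for some }G,c,
\qquad
M=P(\mathscr S(f,G)\in V)\ \text{ for some }G.
$$
We prove them under the same hypotheses as Theorems 1 and 2.

### 1.3. Earlier work and the idea of the proof

The only earlier proof we know is Harrison's [2, §§2.4, 4.5, 4.6]. It first finds a maximizer. It then shows that an *arbitrary* admissible tuple can be improved to a shift, one coordinate at a time.

The grid there is built from the record points of the function $h(t)$, the probability of $V$ when one coordinate is frozen at $t$. One must show that $h$ attains its maximum on compact intervals and that the shift lands on a maximizing point. The absolute case also needs a proof that the moduli of the record points form a closed set, and it passes through two auxiliary r.v.'s (Steps A–C of §4.6).

We keep Harrison's neat r.v.'s, the function $h$, and the plan of finding a maximizer and replacing its coordinates in turn. The simplification is to use optimality in the second step as well. Mass can always be moved inwards, so at a maximizer $h$ is nondecreasing outwards along the support. Pushing mass outwards *within the support* therefore loses nothing. Supports are automatically closed, so the record sets, the maximization of $h$ and Steps A–C are not needed.

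The inward move appears as a heuristic in [2, §4.2], but the formal proofs there do not use it. Lemma 3 makes it valid at every point of the support. Perturbing an optimal measure near a point of its support is a standard device, familiar from optimal transport. Lemmas 1 and 2 are the classical quantile comparison and Helly selection argument. They also occur in [2], and we prove them in full.

Reductions to special marginals go back to Hoeffding [3] in the case of moment constraints. For a single law under stochastic dominance, Yang and Zentefis [5] describe the extreme points, and Yang and Yang [4] solve linear problems on compact spaces by monotone envelopes.

Reducing to extreme points does not by itself give the theorems, because an extreme point need not be a shift. Let $\lambda$ be uniform on $(1,2)$, and take as absolute bound the tail of $\frac12\delta_1+\frac12\lambda$. The admissible law $\frac12\delta_0+\frac12\lambda$ is extreme, since it is carried by $\{0\}\cup(1,2)$ and meets the bound at every $t>1$. A shift with this law would have $[1,2]\subset|G|$, and would then have modulus $1$ with probability $\frac12$, a contradiction.

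No result of [2]–[5] is used below.

## 2. Maximizers for mutually independent r.v.'s

### 2.1. Neat r.v.'s and tail bounds

**Lemma 1 (quantile comparison).** *Let $f\in\mathcal B$ and let $Z$ be a Borel function on $(0,1)$. If $Z\le q_f$, then $P(Z\ge t)\le f(t)$ for all $t\ge0$. If $Z$ is neat, the converse holds.*

*Proof.* The set $\{q_f\ge t\}=\{s:1-s\le f(t)\}$ has measure $f(t)$, which gives the first claim. For the converse, fix $s$ with $t=Z(s)\ge0$. Since $Z\ge t$ on $[s,1)$, we have $f(t)\ge P(Z\ge t)\ge1-s$. Thus $t\le q_f(s)$. ∎

Apply this to $Z$ and to $s\mapsto -Z(1-s)$. It follows that a neat $Z$ obeys the 2 tail bound $(f^-,f^+)$ if and only if
$$
-q_{f^-}(1-s)\le Z(s)\le q_{f^+}(s)\qquad\text{for all }s\in(0,1). \tag{2}
$$
In particular both shift operators return admissible tuples: each component of $\mathscr S_2$ is neat and satisfies (2), and $|\mathscr S(f_k,G^k)|\le q_{f_k}$.

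### 2.2. Existence of a maximizer

**Lemma 2 (existence).** *For closed $V$ and either type of bound, a maximizer exists.*

*Proof.* Take admissible neat tuples $X^m$ with $P(X^m\in V)\to M$. An absolute bound $f_k$ implies the 2 tail bound $(f_k,f_k)$. So in both cases (2) shows that $(X_k^m(s))_m$ is bounded for each $k$ and $s$. Pass to a diagonal subsequence that converges for all $k$ and all rational $s$. The function $X_k=\limsup_m X_k^m$ is finite and neat.

For rational $p<s$ we have $X_k(p)\le\liminf_m X_k^m(s)$. Letting $p\uparrow s$ shows that $X_k^m(s)\to X_k(s)$ wherever $X_k$ is continuous, hence off a countable set. So $X^m\to X$ a.e., and (1) gives $P(X\in V)\ge M$.

It remains to check admissibility. In the absolute case, for $0\le u<t$, applying (1) to $|X_k^m|$ and $(-\infty,u]$ gives
$$
P(|X_k|\ge t)\le P(|X_k|>u)\le\liminf_m P(|X_k^m|>u)\le f_k(u).
$$
Let $u\uparrow t$ and use left continuity. The bound at $t=0$ is trivial. For 2 tail bounds, use $\pm X_k$ and $f_k^\pm$ in place of $|X_k|$ and $f_k$. ∎

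### 2.3. Moving mass inwards

Let $X$ be a maximizer, not necessarily neat. Fix $k$ and put
$$
\Sigma_k=\operatorname{supp}X_k\cup\{0\},\qquad
h(t)=P\big((X_1,\dots,X_{k-1},t,X_{k+1},\dots,X_n)\in V\big).
$$
By (1), $h$ is upper semicontinuous, so every set $\{h<a\}$ is open. If $X_k$ is replaced by another r.v. $Y$, Fubini's theorem shows that the probability of $V$ becomes $Eh(Y)$. This gives the following replacement rule.

> **(R)** If $Y$ obeys the $k$th bound and $Eh(Y)\ge Eh(X_k)$, then equality holds, and replacing $X_k$ by $Y$ gives another maximizer.

Write $u\prec t$, read "$u$ lies inwards of $t$", to mean

- $|u|<|t|$, for absolute tail bounds;
- $0\le u<t$ or $t<u\le0$, for 2 tail bounds.

In both cases $\{t:u\prec t\}$ is open and omits $0$. Also, moving values of a r.v. inwards preserves its bound, since it can only shrink the tail events at positive levels.

**Lemma 3 (monotonicity along the support).** *If $t\in\Sigma_k$ and $u\prec t$, then $h(u)\le h(t)$.*

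*Proof.* The set $U=\{x:u\prec x,\ h(x)<h(u)\}$ is open and omits $0$. Let $Y=u$ on $\{X_k\in U\}$ and $Y=X_k$ elsewhere. Then $Y$ obeys the $k$th bound, and $h(Y)\ge h(X_k)$, strictly on $\{X_k\in U\}$. By (R), $P(X_k\in U)=0$. So $U$ misses $\Sigma_k$, and $t\notin U$. ∎

## 3. Shift operators on the support

### 3.1. Main result for 2 tail bounds

**Theorem 1.** *Let $V\subset\mathbb R^n$ be closed, and impose 2 tail bounds $f_k^\pm\in\mathcal B$. There are closed sets $G^k\ni0$ and $c\in[0,1]^n$ such that*
$$
M=P(\mathscr S_2(f,G,c)\in V).
$$
*For any maximizer $X$, one may take $G^k=\Sigma_k$ and $c_k=P(X_k<0)$.*

*Proof.* Let $X$ be a maximizer (Lemma 2). Passing to neat copies changes neither $\Sigma_k$ nor $c_k$, so assume its components are neat. Fix $k$ and put $Y=\mathscr S_2(f_k,\Sigma_k,c_k)$.

The function $X_k$ is negative on $(0,c_k)$ and nonnegative on $(c_k,1)$. It lies in $\Sigma_k$ a.e. and satisfies (2). Definition 1 therefore gives, for a.e. $s$,
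$$
Y(s)\le X_k(s)\le 0\quad\text{or}\quad 0\le X_k(s)\le Y(s).
$$
So either $X_k(s)=Y(s)$ or $X_k(s)\prec Y(s)\in\Sigma_k$. By Lemma 3, $h(X_k)\le h(Y)$ a.e. By (R), replacing $X_k$ by $Y$ gives a maximizer.

Do this for $k=1,\dots,n$ in turn, computing $h$ each time from the current maximizer. Each step changes only its own component, so the final maximizer is $\mathscr S_2(f,G,c)$. ∎

### 3.2. Main result for absolute tail bounds

**Theorem 2.** *Let $V\subset\mathbb R^n$ be closed, and impose absolute tail bounds $f_k\in\mathcal B$. There are Borel sets $G^k\ni0$ with $|G^k|$ closed such that*
$$
M=P(\mathscr S(f,G)\in V).
$$
*For any maximizer $X$, one may arrange that $|G^k|=|\Sigma_k|$ for all $k$.*

*Proof.* Let $X$ be a maximizer and fix $k$. Put
$$
A=|\Sigma_k|,\qquad H(r)=\max\{h(r),h(-r)\},\qquad G^k=\{t:|t|\in A,\ h(t)\ge h(-t)\}.
$$
The set $G^k$ is Borel and contains $0$, and $|G^k|=A$ is closed. Let $Y=\mathscr S(f_k,G^k)$. Since $Y$ takes values in $G^k$, we have $h(Y)=H(|Y|)$.

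The function $H$ is nondecreasing on $A$. Indeed, if $t\in\Sigma_k$ and $0\le r<|t|$, then $\pm r\prec t$, so Lemma 3 gives $H(r)\le h(t)\le H(|t|)$.

Let $Z$ be a neat copy of $|X_k|$. Then $Z\in A$ a.e., and $Z\le q_{f_k}$ by Lemma 1. Definition 2 gives $Z\le|Y|\in A$ a.e. Hence
$$
Eh(X_k)\le EH(|X_k|)=EH(Z)\le EH(|Y|)=Eh(Y).
$$
By (R), replacing $X_k$ by $Y$ gives a maximizer. Doing this for $k=1,\dots,n$ in turn, as before, ends at $\mathscr S(f,G)$. ∎

This completes the proof of the two main results.

### 3.3. Finite sets and an example

Choosing the maximizer with some care also gives the restriction on the grid in [2, Theorem 4.6.4]. Let $\pi_k$ be the $k$th coordinate projection.

**Corollary.** *In Theorems 1 and 2, the grid can be chosen with $G^k\subset C_k:=\overline{\pi_k(V)}\cup\{0\}$.*

*Proof.* In a maximizer, reset each $X_k$ to $0$ wherever $X_k\notin C_k$. This moves values inwards and changes nothing on $\{X\in V\}$. So it gives a maximizer with $\Sigma_k\subset C_k$, which settles the case of Theorem 1.

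In the proof of Theorem 2, use $G^k\cap C_k$ in place of $G^k$. We need only check that $|G^k\cap C_k|=A$. Let $t\in\Sigma_k$. If $h(t)\ge h(-t)$, then $t\in G^k\cap C_k$. Otherwise $-t\in G^k$ and $h(-t)>0$, which forces $-t\in\pi_k(V)$. ∎

For finite $V$, only finitely many grids remain.

**Example** (a case of [2, Example 1]). Let $V=\{(1,2),(2,1)\}$, and give both variables the absolute bound $f$. Put $a=f(1)$ and $b=f(2)$. The grids $\{0\}$, $\{0,1\}$, $\{0,2\}$ and $\{0,1,2\}$ put masses $(0,0)$, $(a,0)$, $(0,b)$ and $(a-b,b)$ on the points $1$ and $2$. Comparing pairs of grids gives $M=\max\{ab,\,2b(a-b)\}$.

## 4. Dependent r.v.'s

The other reduction in [2], Theorem 3.4.3, drops independence. We use Harrison's coordinatewise retraction, but apply it directly to random vectors and obtain its measurability from closed sublevel sets.

Order $\mathbb R^n$ coordinatewise and put $Q(x)=(|x_1|,\dots,|x_n|)$. The *southwest boundary* $\partial_{SW}W$ of a closed set $W\subset[0,\infty)^n$ is its set of minimal points.

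**Theorem 3.** *Let $V\subset\mathbb R^n$ be closed and $f_1,\dots,f_n\in\mathcal B$. Then $Q(V)$ is closed, $\partial_{SW}Q(V)$ is Borel, and*
$$
\sup P(X\in V)=\sup P\big(X\in\partial_{SW}Q(V)\big),
$$
*where both suprema run over all random vectors obeying the absolute tail bounds $f_k$, with arbitrary dependence.*

*Proof.* The set $W=Q(V)$ is the union over $\varepsilon\in\{\pm1\}^n$ of the closed sets $\{w\ge0:\varepsilon w\in V\}$, with products taken coordinatewise. So $W$ is closed.

For closed $C\subset[0,\infty)^n$, the set $C^\uparrow=\{x:w\le x\text{ for some }w\in C\}$ is closed. Indeed, points of $C$ lying below the terms of a convergent sequence are bounded, so they have a convergent subsequence.

For $x\in W^\uparrow$ let
$$
m_k(x)=\min\{w_k:w\in W,\ w\le x\},
$$
a minimum over a nonempty compact set. The function $m_k$ is Borel, since $\{m_k\le a\}=(W\cap\{w_k\le a\})^\uparrow$. Let $\Gamma_k:W^\uparrow\to W^\uparrow$ replace $x_k$ by $m_k(x)$, and put $\Gamma=\Gamma_n\circ\dots\circ\Gamma_1$. Then $\Gamma$ is Borel and $0\le\Gamma(x)\le x$.

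Some $w\in W$ satisfies $w\le\Gamma(x)$. Any such $w$ competes in the minimum at every step $k$, so $w_k\ge\Gamma(x)_k$ for all $k$, and $w=\Gamma(x)$. Thus $\Gamma(x)\in\partial_{SW}W$. It follows that $\partial_{SW}W=\{x\in W:\Gamma(x)=x\}$, which is Borel.

Now let $X$ obey the bounds. Replacing $X$ by $\Gamma(Q(X))$ on $\{X\in V\}$ increases no $|X_k|$ and sends this event into $\partial_{SW}W$. This proves "$\le$". Conversely, on $\{X\in\partial_{SW}W\}$ replace $X$ by $\varepsilon X$, where $\varepsilon$ is the first sign vector, in a fixed order, with $\varepsilon X\in V$. This is measurable and changes no $|X_k|$, which proves "$\ge$". ∎
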